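# Optimal Loss Bounds for the Set Covering Machine and for Sample Compression with Imbalanced Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Hussain et al. (2007) gave a loss bound for sample-compression algorithms that treats the two classes separately. We replace it by a joint bound that, for the same compression scheme, is never larger. For any fixed weighting of the two error rates, the resulting generalization gap is optimal up to a factor $1+O(\ln t/t)$, where $t$ is the complexity term. We also show that the ball borders of the set covering machine can be left out of the compression set. For a machine with $c$ balls and no errors on $m$ examples, the bound becomes $(c\ln m+c\ln\ln m+O(1))/m$. Its leading term is a quarter of that of Hussain et al. and half of that of the best earlier bound, and both logarithmic terms are necessary. We also find the exact leading constant for constant training error rates and asymmetric losses.

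**Keywords:** set covering machines, sample compression, imbalanced data, lower bounds

## 1. Introduction

A classifier that can be rebuilt from a few training examples has little room to overfit. Littlestone and Warmuth (1986) turned this observation into a risk bound, and Marchand and Shawe-Taylor (2002) designed the *set covering machine* (SCM) to exploit it. Compression bounds are evaluated numerically to certify and select classifiers, so their constants matter.

For the zero-one loss, the reference result for arbitrary compression schemes is the binomial tail bound of Laviolette et al. (2005). Bazinet et al. (2025) extended the approach to real-valued losses. Neither bound uses the class counts. Hussain et al. (2007) took these counts into account by bounding the error on each class separately, which also accommodates asymmetric losses. In the PAC-Bayes setting, Adams et al. (2024) control several types of error jointly. Floyd and Warmuth (1995) and Hanneke and Kontorovich (2019) proved lower bounds for compression schemes under the zero-one loss, up to constant factors.

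Smaller bounds are available for *stable* schemes, whose output is unchanged when examples outside the compression set are deleted (Bousquet et al., 2020; Hanneke and Kontorovich, 2021; Campi and Garatti, 2023). Carè et al. (2018) certify the two error rates of one such classifier, and Garatti et al. (2026) treat several risks collectively under a similar assumption. The SCM is not stable, since it selects a ball by counting the examples that the ball covers.

We make no stability assumption. In Section 4 we prove a joint bound on the two error rates that improves Theorems 2 and 5 of Hussain et al. (2007), and we show that it is essentially optimal for general compression schemes. The same theorem goes further for the SCM, because it does not count as compression points the examples that only set a threshold. Section 5 extends this saving to classifiers with many training errors. Section 6 derives the exact worst-case rates of the SCM, and Section 7 compares the bounds.

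## 2. Preliminary Definitions

The training set $S$ consists of $m$ independent examples from an unknown distribution on $X\times\{0,1\}$. The index $y\in\{P,N\}$ refers to the positive or the negative class. Class $y$ has probability $p_y$, with $p_P=p$, and has $m_y$ training examples. A classifier $f$ misclassifies $k_y$ of these examples and has error probability $\mathrm{er}_y$ on class $y$. Given losses $l_P,l_N\ge0$, its expected loss and its training loss are
$$\ell(f)=l_P\,p\,\mathrm{er}_P+l_N(1-p)\,\mathrm{er}_N,\qquad \hat\ell(f)=(l_Pk_P+l_Nk_N)/m .$$

A *compression set* $\Lambda\subseteq S$ contains $d_y$ examples of class $y$ and leaves out $n_y=m_y-d_y$. A *message* $\sigma$ comes from a countable set, with prior weights satisfying $\sum_\sigma P_\Lambda(\sigma)\le1$. We make the usual measurability assumptions.

**Definition 1** *A reconstruction function $\Phi$ maps each pair $(\Lambda,\sigma)$ either to a classifier, in which case we put $c=0$, or to a list of $c\ge1$ scores $s_1,\dots,s_c:X\to\mathbb R$. In the second case the learner may return any conjunction*
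$$f(\mathbf x)=\bigwedge_{j=1}^c\,[\,s_j(\mathbf x)\ge\rho_j\,]$$
*in which each $\rho_j$ is the value of $s_j$ at a positive training example that $f$ classifies correctly. These examples are the* borders. *They need not belong to $\Lambda$. In both cases we call the classifier* reconstructible.

The case $c=0$ is the setting of Hussain et al. (2007). For an SCM with $c$ balls, we let $\Lambda$ contain only the centers, so that $c=d_P+d_N$, and we use no message. The score is the distance to the center when the center is negative, and minus that distance when it is positive. As usual for the SCM, the borders are required to be classified correctly, so the boundary of a ball goes to the positive class. Disjunctions are handled by exchanging the classes.

We write $\mathrm{Bin}(n,k,q)$ for the probability of at most $k$ successes in $n$ trials with success probability $q$. Following Langford (2005), let $\overline{\mathrm{Bin}}(n,k,\delta)=\sup\{q:\mathrm{Bin}(n,k,q)\ge\delta\}$. The numbers
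$$\underline p=1-\overline{\mathrm{Bin}}(m,m_N,\delta/4),\qquad \overline p=\overline{\mathrm{Bin}}(m,m_P,\delta/4)$$
enclose $p$ with probability at least $1-\delta/2$. Finally, put
$$\zeta(k)=\frac{6}{\pi^2(k+1)^2},\qquad g=\frac{\zeta(d_P)\,\zeta(d_N)\,P_\Lambda(\sigma)}{\binom{m_P}{d_P}\binom{m_N}{d_N}} .$$

## 3. Slack in the Existing Bound

Let $c=0$, and let $\varepsilon_y(\delta)$ solve
$$\binom{n_y}{k_y}(1-\varepsilon)^{n_y-k_y}=g\,\zeta(k_y)\,\delta, \tag{1}$$
with $\varepsilon_y=1$ when $k_y\ge n_y$. Theorem 2 of Hussain et al. (2007) states that $\mathrm{er}_y\le\varepsilon_y(\delta)$ with probability at least $1-\delta$. Their Theorem 5 can be written as
$$\ell(f)\le\max_{r\in\{\underline p,\overline p\}}\big[\,l_P\,r\,\varepsilon_P(\delta/4)+l_N(1-r)\,\varepsilon_N(\delta/4)\,\big]. \tag{2}$$

This bound loses in three places.

First, Equation 1 pays for the positions of the errors, so $\varepsilon_y$ does not approach $k_y/m_y$ when that ratio is a constant in $(0,1)$. Binomial tails are the known remedy.

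Second, Equation 2 lets both error rates reach their limits at once. However, the two classes provide independent evidence. A choice among $B$ classifiers can produce a coincidence of probability $1/B$ on either class, but rarely on both together.

Third, an SCM with $c$ centers and $c$ further borders is charged about $2c\ln m$. Once the centers are chosen, moving a border only moves through a nested family of balls, whose errors are strongly dependent.

## 4. Joint Sample-Compression Loss Bounds for Imbalanced Data

Write $x^+=\max(x,0)$. The new bound uses the functions
$$u_P(q)=\mathrm{Bin}\big(n_P,\;k_P+(c-1)^+,\;q\big),\qquad u_N(q)=\mathrm{Bin}(n_N,k_N,q),\qquad \Gamma(u)=u(1-\ln u).$$
The function $\Gamma$ is an increasing bijection of $[0,1]$. Put $\theta=1$ if $c=0$, and
$$\theta=\zeta(k_P)\Big/\binom{k_P+c-1}{c-1}\qquad\text{if }c\ge1 .$$

**Theorem 2** *Fix $\Phi$, the priors $P_\Lambda$ and $\delta\in(0,1]$. Conditionally on the labels, each of the following inequalities holds with probability at least $1-\delta$, simultaneously for all reconstructible classifiers:*
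$$u_P(\mathrm{er}_P)\ge g\theta\delta,\qquad u_N(\mathrm{er}_N)\ge g\theta\delta,\qquad \Gamma\big(u_P(\mathrm{er}_P)\,u_N(\mathrm{er}_N)\big)\ge g\theta\delta. \tag{3}$$

**Proof** Condition on the labels. Fix the positions of $\Lambda$ in $S$, condition on $\Lambda$, and fix $\sigma$. The examples outside $\Lambda$ are then independent draws from their classes.

*The candidates.* If $c=0$, the only candidate is $\Phi(\Lambda,\sigma)$, and we give it weight $g$.

If $c\ge1$, we define a candidate $f_a$ for each vector $a$ of $c$ nonnegative integers, with sum $|a|$. Let $T_0$ consist of all positive training examples. For $j=1,\dots,c$, let $\rho_j$ be the $(a_j+1)$-th smallest value of $s_j$ on $T_{j-1}$, counted with multiplicity, or $+\infty$ if there is none. Let $T_j$ consist of the examples of $T_{j-1}$ with $s_j\ge\rho_j$. The conjunction with these thresholds is $f_a$. We give it weight $g\,\zeta(|a|)/\binom{|a|+c-1}{c-1}$. These weights sum to $g$.

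Every reconstructible $f$ is a candidate of weight $g\theta$. Indeed, let $a_j$ count the positive examples that pass the first $j-1$ tests of $f$ and fail test $j$, so that $|a|=k_P$. Among the positive examples that pass the first $j-1$ tests, exactly $a_j$ have a score below the $j$-th threshold of $f$, and the $j$-th border has a score equal to it. By induction on $j$, we get $f=f_a$.

*The positive class.* For a fixed candidate, let $K_y$ count its errors on class $y$ outside $\Lambda$. Put $U_P=\mathrm{Bin}(n_P,K_P,\mathrm{er}_P)$ if $c=0$, and $U_P=\mathrm{Bin}(n_P,|a|+c-1,\mathrm{er}_P)$ otherwise. We claim that
$$\Pr\{U_P\le u\}\le u\qquad(0\le u\le1). \tag{4}$$
For $c=0$ this holds because $K_P$ is binomial. For $c\ge1$ we may assume $|a|+c\le n_P$, since otherwise $U_P=1$.

Give each input an independent uniform extra coordinate to break ties. Let $T_0'$ consist of the $n_P$ positive examples outside $\Lambda$. At step $j$, obtain $T'_j$ from $T_{j-1}'$ by deleting its first $a_j+1$ examples in the order of $s_j$. Let $\rho_j'$ be the score of the last deleted example, and declare *covered* all inputs up to that example in this order.

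If $T_{j-1}'\subseteq T_{j-1}$, then $\rho'_j\ge\rho_j$, and hence $T_j'\subseteq T_j$. By induction, every input rejected by $f_a$ ends up covered.

Given the first $j-1$ steps, the $n'$ surviving examples are independent draws from the uncovered region. The fraction of that region covered at step $j$ is therefore distributed as the $(a_j+1)$-th smallest of $n'$ uniform variables, independently of the past. Thus the law of the total covered mass depends neither on the scores nor on the distribution. Taking all scores equal to one uniform variable shows that it is the law of $U_{(|a|+c)}$, the $(|a|+c)$-th smallest of $n_P$ uniform variables. Since $\Pr\{U_{(i)}>q\}=\mathrm{Bin}(n_P,i-1,q)$ and $\mathrm{er}_P$ is at most the covered mass, Equation 4 follows.

*Both classes.* Put $U_N=\mathrm{Bin}(n_N,K_N,\mathrm{er}_N)$. A candidate does not depend on the negative examples outside $\Lambda$. So $\Pr\{U_N\le u\}\le u$ holds even conditionally on the positive examples. With Equation 4, this gives
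$$\Pr\{U_PU_N\le u\}\le\mathbb E\min(1,u/U_P)\le\int_0^1\min(1,u/v)\,dv=\Gamma(u).$$
Consequently, for a candidate of weight $w$, each of $U_P$, $U_N$ and $\Gamma(U_PU_N)$ falls below $w\delta$ with probability at most $w\delta$.

Summing over candidates and messages gives at most $\delta\,\zeta(d_P)\zeta(d_N)/\big(\binom{m_P}{d_P}\binom{m_N}{d_N}\big)$. Averaging over $\Lambda$ and summing over its positions gives at most $\delta$. Finally, $K_y\le k_y$ implies $u_y(\mathrm{er}_y)\ge U_y$. ∎

**Remark 3** The covered regions are the statistically equivalent blocks of Tukey (1947), and $\Gamma$ comes from Fisher's (1932) rule for combining tests. For fixed scores, the first inequality in Equation 3 has the form of the sampling-and-discarding bound of Campi and Garatti (2011). Here the same vector $a$ also determines the classifier before the remaining negative examples are seen. This is what removes the borders from the compression set for both classes.

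Let $\mathcal R$ be the set of pairs $(q_P,q_N)\in[0,1]^2$ that satisfy all three inequalities of Equation 3, with $q_y$ in place of $\mathrm{er}_y$ and $\delta/6$ in place of $\delta$. The function $\mathrm{Bin}(n,k,\cdot)$ is log-concave, being either constant or the survival function of a log-concave beta density. Hence $\mathcal R$ is convex, and the next bound is computed by two convex programs in two variables.

**Theorem 4** *With probability at least $1-\delta$, for all reconstructible $f$ and all $l_P,l_N\ge0$,*
$$\ell(f)\le\max_{r\in\{\underline p,\overline p\}}\ \max_{(q_P,q_N)\in\mathcal R}\big[\,l_P\,r\,q_P+l_N(1-r)\,q_N\,\big].$$
*When $c=0$, this bound is at most that of Equation 2 on every training set.*

**Proof** With probability at least $1-3\delta/6-\delta/2$, we have $(\mathrm{er}_P,\mathrm{er}_N)\in\mathcal R$ and $p\in[\underline p,\overline p]$. The loss is affine in $p$, which proves the first claim. If $c=0$, $k_y<n_y$ and $(q_P,q_N)\in\mathcal R$, then
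$$\binom{n_y}{k_y}(1-q_y)^{n_y-k_y}\ge u_y(q_y)\ge g\delta/6>g\,\zeta(k_y)\,\delta/4,$$
because $\zeta(k_y)<2/3$. Hence $q_y<\varepsilon_y(\delta/4)$. ∎

We now show that little more can be gained for general schemes. Let $c=0$, and use the uniform prior on $M$ messages. Fix $\delta\le1/2$ and integers $m_y\ge1$, $d_y\le m_y/2$ and $k_y\le n_y$. Fix also weights $w_P,w_N\ge0$. The choice $w_y=l_yp_y$ gives the expected loss, and $w_y=1/2$ gives the balanced error.

Call a number $F$ *valid* if, for every distribution and every $\Phi$, the following event has probability at most $\delta$ given the labels: some reconstructible classifier with compression sizes $d_P,d_N$ makes at most $k_y$ errors on each class $y$ and has $w_P\mathrm{er}_P+w_N\mathrm{er}_N>F$. Let $F^*$ be the infimum of the valid numbers. Define
$$V(t)=\max\{w_Pq_P+w_Nq_N:\ u_P(q_P)u_N(q_N)\ge e^{-t}\},\qquad \hat F=w_P\frac{k_P}{m_P}+w_N\frac{k_N}{m_N}.$$
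Put $B=M\binom{m_P}{d_P}\binom{m_N}{d_N}$ and $t_0=\ln B-\ln\ln\frac1{1-\delta}$, and let $t_1$ solve $\Gamma(e^{-t_1})=g\delta$. The third inequality of Theorem 2 gives the bound $V(t_1)$.

**Theorem 5** *We have $V(t_0)\le F^*\le V(t_1)$. If $t_0\ge2$, then*
$$V(t_1)-\hat F\ \le\ \frac{t_1-\ln4}{t_0-\ln4}\,(F^*-\hat F)\ =\ \Big(1+O\Big(\frac{\ln t_0}{t_0}\Big)\Big)(F^*-\hat F),$$
*where the implied constant is absolute.*

**Proof** Theorem 2 gives $F^*\le V(t_1)$. For the lower bound, take $0<t<t_0$ and a pair $(q_P,q_N)$ attaining $V(t)$. Let each class be uniform on its own set of $Q$ points. Draw $\Phi$ at random as follows. The classifier $\Phi(\Lambda,\sigma)$ is correct on $\Lambda$, and it errs on each other point of class $y$ with probability $q_y$, independently over $\Lambda$, $\sigma$ and the point.

There are at most $MQ^{d_P+d_N}$ classifiers with the given compression sizes. Let $Q\to\infty$. With probability tending to one, $S$ has no repeated point and, by Hoeffding's inequality, all these classifiers have $|\mathrm{er}_y-q_y|\le Q^{-1/3}$.

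Given a sample without repetitions, its $B$ classifiers have independent error counts. The probability that one of them makes at most $k_y$ errors on each class is at least $1-\exp(-Be^{-t})>\delta$. By averaging, for large $Q$ some fixed $\Phi$ has such a classifier, with $\mathrm{er}_y\ge q_y-Q^{-1/3}$, with probability greater than $\delta$. So $F^*\ge V(t)$. Log-concavity of $u_P$ and $u_N$ makes $V$ concave, hence continuous at $t_0>0$. Thus $F^*\ge V(t_0)$.

A binomial variable with integer mean has that mean as a median. So $u_y(k_y/m_y)\ge1/2$, and $V(\ln4)\ge\hat F$. By concavity, $(V(t)-\hat F)/(t-\ln4)$ is nonincreasing for $t>\ln4$. It remains to compare $t_1$ with $t_0$. We have
$$t_1-\ln(1+t_1)=t_0+\ln\frac1{\zeta(d_P)\zeta(d_N)}+\ln\Big(\frac1\delta\ln\frac1{1-\delta}\Big).$$
The last term lies in $[0,1]$, and $2^{d_y}\le B\le e^{t_0}$. Hence $t_0\le t_1\le t_0+O(\ln t_0)$. ∎

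## 5. Loss Bounds for Many Training Errors

When $k_P$ is proportional to $m$, the factor $\theta$ costs about as much as listing the borders. We now remove this factor. For fixed scores and $\rho\in\mathbb R^c$, let
$$A_\rho=\bigcup_{j=1}^c\{\mathbf x:s_j(\mathbf x)<\rho_j\}$$
be the rejected region. We use the divergence $D(\alpha\|\beta)=\alpha\ln(\alpha/\beta)+\beta-\alpha$. It satisfies
$$D(\alpha\|\beta)\ge(\sqrt\alpha-\sqrt\beta)^2,\qquad\text{and}\qquad D(\alpha\|\beta)\le2(\sqrt\alpha-\sqrt\beta)^2\ \text{ if }\alpha\le\beta. \tag{5}$$
The first inequality is $\ln v\ge1-1/v$ at $v=\sqrt{\alpha/\beta}$. The second follows by integrating $1-\alpha/v\le2(1-\sqrt{\alpha/v})$ over $[\alpha,\beta]$.

The first step shows that, for a Poisson sample, the worst case occurs when the $c$ tests act on disjoint regions. This is a comparison of Slepian type. Adler and Brown (1986) used Gaussian comparisons for multivariate distribution functions, and Samorodnitsky and Taqqu (1994) developed them for infinitely divisible vectors.

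**Lemma 6** *Let $\Pi$ be a Poisson process with finite mean measure $\nu$. For all $z,\gamma>0$,*
$$\mathbb E\sup_\rho\ z^{\Pi(A_\rho)}e^{(1-z-\gamma)\nu(A_\rho)}\le\big(1+2(1-\sqrt z)^2/\gamma\big)^c .$$

**Proof** By left-continuity in $\rho$ and monotone convergence, it suffices to treat a finite grid of thresholds. The expectation is then a continuous function of the masses of finitely many cells, so we may take these masses to be rational. After splitting the cells, the space consists of $Q$ atoms of equal mass $h$, and the sets $\{s_j<\rho_j\}$ are initial segments of a linear order $<_j$. Add $(c-1)Q$ further atoms of mass $h$, placed last in every order.

For $a\in\{0,\dots,Q\}^c$, build a set $A(a)$ by taking, for $j=1,\dots,c$, the first $a_j$ atoms in the order $<_j$ that have not yet been taken. Every $A_\rho$ has this form, and $|A(a)|=|a|$. Moreover, $a\le a'$ coordinatewise implies $A(a)\subseteq A(a')$. This follows by induction on $j$: an atom that is among the first $a_j$ outside a set $T$ either lies in a given $T'\supseteq T$ or is among the first $a_j$ outside $T'$.

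We compare $A(a)$ with $A'(a)=\{(j,i):1\le i\le a_j\}$, a subset of a second space of $cQ$ atoms of mass $h$. For a nonempty family $\mathcal I$ of vectors, monotonicity gives
$$\Big|\bigcup_{a\in\mathcal I}A(a)\Big|\le\sum_j\max_{a\in\mathcal I}a_j=\Big|\bigcup_{a\in\mathcal I}A'(a)\Big|,\qquad \Big|\bigcap_{a\in\mathcal I}A(a)\Big|\ge\sum_j\min_{a\in\mathcal I}a_j=\Big|\bigcap_{a\in\mathcal I}A'(a)\Big|. \tag{6}$$

Fix positive numbers $W(a)$ and a level $v$. For a uniform atom $\mathbf x$, consider the event $\max_aW(a)z^{[\mathbf x\in A(a)]}>v$. Unless $W$, $z$ and $v$ already decide this event, it takes one of two forms.

- If $z>1$, it says that $\mathbf x\in A(a)$ for some $a$ with $zW(a)>v$.
- If $z<1$, it says that $\mathbf x\notin A(a)$ for some $a$ with $W(a)>v$.

By Equation 6, replacing $A$ by $A'$ cannot decrease its probability.

In both spaces, the process consists of a Poisson number, with mean $cQh$, of independent uniform atoms. Condition on that number and make the replacement one point at a time, absorbing all other factors into $W(a)$. The expected maximum never decreases. At the end, the maximum splits into $c$ independent factors. Each is dominated by
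$$Y=\sup_{t\ge0}z^{N(t)}e^{(1-z-\gamma)t},$$
where $N$ is a Poisson process of rate one.

Suppose $z<1$, and put $r=1+\gamma/D(z\|1)$. The function $s\mapsto(1-z^s)/s=\int_0^{\ln(1/z)}e^{-sv}dv$ is convex, with slope $-D(z\|1)$ at $s=1$. Hence $(1-z^r)/r\ge1-z-\gamma$, so the $r$-th power of the process defining $Y$ is a supermartingale. Ville's inequality gives $\Pr\{Y>v\}\le v^{-r}$, and therefore $\mathbb EY\le1+D(z\|1)/\gamma$.

Suppose $z>1$. The Pollaczek–Khinchine formula (Asmussen, 2003) states that, for $b>z-1$,
$$\mathbb E\exp\sup_{t\ge0}\big(N(t)\ln z-bt\big)=\frac{b-\ln z}{b-z+1}.$$
With $b=z-1+\gamma$, it gives $\mathbb EY=1+D(1\|z)/\gamma$.

Equation 5 completes both cases, and $z=1$ is trivial. ∎

Let $\mathrm{kl}(\cdot\|\cdot)$ be the Kullback–Leibler divergence between Bernoulli distributions. For $\kappa\ge0$ and $0<q<1$, put $\xi=1+\kappa/(1-q)$ and
$$\omega_c(\kappa,q)=c+c\ln\Big(1+\frac{14\,\xi}{c}\Big)+\frac32\ln\xi+2\ln\log_2\frac2q+11 .$$

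**Lemma 7** *Draw $n\ge1$ independent points from a distribution $\mu$. For $A=A_\rho$, let $q=\mu(A)$, let $k$ count the points in $A$, and let $\kappa=n\,\mathrm{kl}(k/n\|q)$. Then*
$$\mathbb E\sup_{\rho:\,0<q<1}\exp\big(\kappa-\omega_c(\kappa,q)\big)\le1 .$$

**Proof** Extend the points to an infinite independent sequence $(\mathbf x_i)$, and fix $\alpha,\beta,\gamma>0$. Let $\phi_A$ equal $\alpha$ on $A$ and $\beta$ elsewhere, and put
$$\lambda_A=\alpha q+\beta(1-q),\qquad Y_j(A)=e^{\,n-\lambda_A-\gamma q}\prod_{i\le j}\frac{\phi_A(\mathbf x_i)}n .$$
Let $J$ be an independent Poisson variable with mean $n$. Expanding over the values of $J$ shows that $\mathbb E\sup_AY_J(A)$ is the expectation in Lemma 6, with parameters $\beta\mu$, $\alpha/\beta$ and $\gamma/\beta$.

When $\lambda_A\ge n$, the sequence $Y_j(A)$ is a submartingale. So $\mathbb E\sup_{\lambda_A\ge n}Y_j(A)$ is nondecreasing in $j$. Since $\Pr\{J\ge n\}\ge1/2$, we obtain
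$$\mathbb E\sup_{A:\,\lambda_A\ge n}Y_n(A)\le2\big(1+2(\sqrt\alpha-\sqrt\beta)^2/\gamma\big)^c. \tag{7}$$

For integers $r\ge0$, $i$ and $j$, take $\sqrt\alpha=\sqrt n+i2^{r/2}$, $\sqrt\beta=\sqrt n+j$ and $\gamma=c2^r$, keeping only the triples for which both roots are positive. Put $t=|i|+|j|$. The right side of Equation 7 is at most $2(1+2t^2/c)^c$, and at most $4(t+1)$ pairs $(i,j)$ share a value of $t$. Hence
$$T=\sum_{r,i,j}\frac{\zeta(r)\zeta(t)}{8(t+1)(1+2t^2/c)^c}\ \sup_{A:\,\lambda_A\ge n}Y_n(A)$$
has mean at most one. We show that $T$ dominates the supremum in the statement.

Given $A$, put $\hat\alpha=k/q$ and $\hat\beta=(n-k)/(1-q)$. Direct calculation gives
$$\kappa=qD(\hat\alpha\|n)+(1-q)D(\hat\beta\|n),\qquad \ln Y_n(A)=\kappa-qD(\hat\alpha\|\alpha)-(1-q)D(\hat\beta\|\beta)-\gamma q .$$
Choose $r$ with $2^{-r-1}<q\le2^{-r}$. Choose the least $i$ and $j$ for which $\sqrt n+i2^{r/2}>\sqrt{\hat\alpha}$ and $\sqrt n+j>\sqrt{\hat\beta}$. Then $\lambda_A\ge n$, and Equation 5 gives $\ln Y_n(A)\ge\kappa-4-c$. Equation 5 and the Cauchy–Schwarz inequality also give
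$$t\le2+\sqrt{2q}\,\big|\sqrt{\hat\alpha}-\sqrt n\big|+\big|\sqrt{\hat\beta}-\sqrt n\big|\le2+\sqrt{3\kappa/(1-q)} .$$
Therefore $t^2\le7\xi$ and $(t+1)^2\le12\xi$, while $r+1\le\log_2(2/q)$. Since $4+\ln\big(8(\pi^2/6)^2\,12^{3/2}\big)<11$, this one term of $T$ is at least $\exp(\kappa-\omega_c(\kappa,q))$. ∎

For a classifier, put $\kappa_y=n_y\,\mathrm{kl}(k_y/n_y\|\mathrm{er}_y)$ if $k_y<n_y\mathrm{er}_y$, and $\kappa_y=0$ otherwise. In the next theorem, a term with $\kappa_y=0$ is read as zero.

**Theorem 8** *With probability at least $1-\delta$, every reconstructible classifier with $c\ge1$ satisfies*
$$\big(\kappa_P-\omega_c(\kappa_P,\mathrm{er}_P)\big)^++\big(\kappa_N-\omega_c(\kappa_N,1-\mathrm{er}_N)\big)^+\le\ln\frac4{g\delta}.$$
*This remains true if the thresholds are arbitrary real numbers.*

**Proof** Condition as in the proof of Theorem 2. Let $W_y$ be the supremum in Lemma 7 for the $n_y$ examples of class $y$ outside $\Lambda$, with $W_y=0$ if $n_y=0$ or the supremum is empty. By independence, $\mathbb E(1+W_P)(1+W_N)\le4$. So this product exceeds $4/(g\delta)$ with probability at most $g\delta$. These probabilities sum to at most $\delta$, as before.

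The region $A_\rho$ has mass $\mathrm{er}_P$ in the positive class and $1-\mathrm{er}_N$ in the negative class, and $\mathrm{kl}$ is unchanged when both arguments are complemented. Almost surely, $\kappa_y>0$ implies $0<\mathrm{er}_y<1$. Counting the errors on $\Lambda$ can only decrease $\kappa_y$. Finally, $\kappa-\omega_c(\kappa,q)$ is convex in $\kappa$ and negative at zero, so its positive part is nondecreasing. Each term in the statement is therefore at most $\ln(1+W_y)$. ∎

**Remark 9** Put $L=\ln(4/(g\delta))$. When $1/m\le\mathrm{er}_P\le3/4$, Theorem 8 gives
$$\kappa_P\le L+O\big(c\ln(2+L/c)+\ln\ln m\big).$$
On the positive class, a border of the SCM thus costs $O(\ln\ln m)$ instead of $\ln m$, for any number of training errors.

## 6. Exact Rates for the Set Covering Machine

Fix $c\ge1$ and $p,\delta\in(0,1)$, and let $m\to\infty$. The distribution and the dimension of the input space may vary with $m$, with the positive class keeping probability $p$.

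**Theorem 10** *(a) Let $l_P=l_N=1$. There is a constant $C=C(c,p,\delta)$ such that, for large $m$ and with probability at least $1-\delta$, every SCM with $c$ balls and no training errors satisfies*
$$\ell(f)\le\frac{c\ln m+c\ln\ln m+C}{m}.$$
*For some distributions on Euclidean spaces, with probability at least $1-\delta$, one such SCM has $\ell(f)\ge(c\ln m+c\ln\ln m-C)/m$.*

*(b) Fix $l_P,l_N>0$ and $q_P,q_N\in(0,1)$, and put $v=\sum_yp_yl_y^2q_y(1-q_y)$. With probability at least $1-\delta$, every SCM with $c$ balls and $|k_y/m_y-q_y|\le1/\ln m$ for both classes satisfies*
$$\ell(f)-\hat\ell(f)\le(1+o(1))\sqrt{\frac{2cv\ln m}{m}} .$$
*For some distributions on Euclidean spaces, with probability tending to one, one such SCM has $\ell(f)-\hat\ell(f)\ge(1-o(1))\sqrt{2cv\ln m/m}$.*

**Proof** *Upper bounds.* We have $\ln(1/g)\le c\ln m+O(1)$. By Hoeffding's inequality, $\underline p$ and $\overline p$ are within $O(m^{-1/2})$ of $m_P/m$. On the event in the proof of Theorem 4, so is $p$.

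For (a), take $(q_P,q_N)\in\mathcal R$ and put $\lambda=n_Pq_P+n_Nq_N$. Bounding each term of the binomial sum gives
$$u_P(q_P)u_N(q_N)\le e^{c}(1+\lambda)^{c-1}e^{-\lambda},\qquad\text{so}\qquad \Gamma(u_Pu_N)\le e^c(1+\lambda)^ce^{-\lambda}.$$
Since $\theta=\zeta(0)$, we get $\lambda-c\ln(1+\lambda)\le c\ln m+O(1)$. Thus $\lambda\le c\ln m+c\ln\ln m+O(1)$. The bound of Theorem 4 is at most $(1+O(m^{-1/2}))/m$ times the largest such $\lambda$, which proves the claim.

For (b), apply Theorems 4 and 8 with $\delta/2$, and put $\Delta_y=(\mathrm{er}_y-k_y/n_y)^+$. Since $\ln(1/(g\theta))=O(\ln m)$, membership in $\mathcal R$ and Hoeffding's inequality give $\Delta_y=o(1)$. Hence $\mathrm{er}_y=q_y+o(1)$ whenever $\kappa_y>0$, and the corresponding $\omega_c$ is $O(\ln(2+\kappa_y))$. Theorem 8 then gives
$$\kappa_P+\kappa_N\le c\ln m+O(\ln\ln m).$$
By Taylor's formula, $\kappa_y=(1+o(1))\,mp_y\Delta_y^2/(2q_y(1-q_y))$. The Cauchy–Schwarz inequality now yields
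$$\ell(f)-\hat\ell(f)\le\sum_yl_yp_y\Delta_y+O(m^{-1/2})\le(1+o(1))\sqrt{2cv\ln m/m}.$$

*The construction.* For $j=1,\dots,c$, let group $j$ consist of three sets $Z_j$, $X_{j,P}$ and $X_{j,N}$, each with $Q$ points. The points of $X_{j,P}$ are positive and the others are negative. For a parameter $\eta$, the distribution is uniform within each set, with respective masses
$$\eta(1-p)/c,\qquad \pi_P=p/c,\qquad \pi_N=(1-\eta)(1-p)/c .$$

Define a symmetric matrix $H$ with zero diagonal. For $\mathbf z\in Z_j$ and $\mathbf x\in X_{j,y}$, draw $H(\mathbf z,\mathbf x)$ independently from a law $G_y$ on $[0,1]$. Put $H=-1$ on distinct points of the same $Z_j$, and $H=1$ on all remaining pairs. For small $\tau>0$, the matrix $I-\tau H$ is positive definite. It is therefore the Gram matrix of unit vectors with squared distances $2+2\tau H$, which we take as the inputs.

We use one ball per group, with center $\mathbf z\in Z_j$ and border in $X_{j,P}$. Such a ball has the form $\{H(\mathbf z,\cdot)<\rho\}$, and we only use $0<\rho\le1$. It contains $Z_j$ and meets no other group. Hence centers and borders are classified correctly, and errors add over the groups.

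For fixed $m$, let $Q\to\infty$. With probability tending to one, the sample has no repetitions and, for all $\mathbf z\in Z_j$ and $\rho$, the ball contains a fraction of $X_{j,y}$ within $Q^{-1/3}$ of $G_y([0,\rho))$. The second claim follows from the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound. Up to arbitrarily small errors, we may therefore treat these fractions as exact and the sampled values $H(\mathbf z,\mathbf x)$ as independent. Averaging over $H$ at the end gives a fixed distribution.

We will have $\eta\ge1/\ln m$. With probability tending to one, each of the $3c$ sets then receives its expected number of examples up to a factor $1+O(m^{-1/3})$. Condition on these counts. Within group $j$, write $N_y$ for the count in $X_{j,y}$.

*Lower bound in (a).* Take $\eta=1/2$, $t=\ln m+\ln\ln m-C'$ and $b_y=t/(m\pi_y)$. With probability $b_y$, a draw from $G_y$ is uniform on $(0,1)$. Otherwise it equals $1$ for $y=P$ and $0$ for $y=N$. For every $\rho\in(0,1)$, the ball misclassifies a mass
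$$\pi_Pb_P\,\rho+\pi_Nb_N(1-\rho)=t/m$$
in its group. For a given center, take as border the nearest example in $X_{j,P}$. The probability that $\rho<1$ and the group has no training error is
$$\int_0^1N_Pb_P(1-b_P\rho)^{N_P-1}\big(1-b_N(1-\rho)\big)^{N_N}d\rho=(1+o(1))\,te^{-t}=(1+o(1))\frac{e^{C'}}m .$$
These events are independent over the $(1+o(1))m(1-p)/(2c)$ sampled centers in $Z_j$. So the probability that some group has no successful center is at most $c\exp(-(1-p)e^{C'}/(2c))+o(1)$. This is below $\delta$ for a large constant $C'$. One successful center from each group gives an SCM with no training errors and loss $ct/m$.

*Lower bound in (b).* Take $\eta=1/\ln m$ and $\rho=1$. Let both laws be supported on $\{0,1\}$, with $G_P(\{0\})=q_P$ and $G_N(\{1\})=q_N$. Every choice of centers has $\mathrm{er}_P=q_P$ and $\mathrm{er}_N=(1-\eta)q_N$. By Hoeffding's inequality and a union bound, with probability tending to one, every choice has training error rates within $1/\ln m$ of $q_P$ and $q_N$, and every center has a border with $H=1$ in its group.

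The total training loss of a center in its group is $l_PK_P+l_NK_N$, where the $K_y$ are independent binomial variables with parameters $(N_y,q_y)$. Its variance is $(1+o(1))mv/c$. Fix $0<\beta<1$. By Cramér's moderate deviation theorem for bounded independent summands, this loss lies at least $\beta\sqrt{2\ln m}$ standard deviations below its mean with probability $m^{-\beta^2+o(1)}$.

Each group has $m^{1-o(1)}$ sampled centers with independent losses, so with probability tending to one every group contains such a center. The conditional means add up to $m\ell(f)$, up to an error of order $\sqrt m$ in probability. The resulting SCM therefore has
$$\ell(f)-\hat\ell(f)\ge(\beta-o(1))\,\frac cm\sqrt{\frac{2mv\ln m}{c}} .$$
Letting $\beta$ tend slowly to one completes the proof. ∎

## 7. Discussion and Numerical Comparisons with Other Bounds

We now compare the new bounds with earlier bounds for an SCM whose $c$ borders are distinct from each other and from the centers.

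### 7.1 Setup

- **H07 bound:** Equation 2, with centers and borders in the compression set. For $b$ borders, the message has prior $\zeta(b)/\binom{d_P}{b}$, as in Hussain et al. (2007).
- **Pooled bound:** the smaller of the binomial tail bound of Laviolette et al. (2005) and the kl bound of Bazinet et al. (2025), with the same compression set and message. Our losses are at most one, so both apply.
- **New bound:** Theorem 4, with only the centers in the compression set. The second asymptotic row also uses Theorem 8.

### 7.2 Discussion of Results

For unit losses, the leading terms of the bounds on $\ell-\hat\ell$ are as follows. Here $v'=v+p(1-p)(q_P-q_N)^2$ is the variance of the pooled zero-one loss.

| Regime | H07 | Pooled | New (optimal) |
|---|---|---|---|
| No training errors | $4c\ln m/m$ | $2c\ln m/m$ | $c\ln m/m$ |
| Constant error rates | does not tend to $0$ | $\sqrt{4cv'\ln m/m}$ | $\sqrt{2cv\ln m/m}$ |

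The ratio $v'/v$ can be arbitrarily large when the misclassifications are imbalanced.

The gain is already visible at the sizes used in Figure 2 of Hussain et al. (2007): $m_P=1000$, $m_N=3000$, five centers from each class and ten borders. The following values, accurate to about $0.001$, use $k_P=0$ and $\delta=0.05$.

| $k_N$ | $(l_P,l_N)$ | Training loss | H07 | Pooled | New |
|---|---|---|---|---|---|
| 0 | (1, 1) | 0 | 0.068 | 0.036 | 0.029 |
| 0 | (0.1, 1) | 0 | 0.038 | 0.036 | 0.020 |
| 500 | (1, 1) | 0.125 | 0.376 | 0.231 | 0.204 |
| 500 | (1, 0.1) | 0.0125 | 0.068 | 0.070 | 0.041 |

The new bound is not the smallest for every choice of parameters. For a general scheme with unit losses and balanced errors, the pooled bound can be slightly smaller. When many balls share a border, it can be better to keep the borders in $\Lambda$ and apply Theorem 4 with $c=0$.

The lower bounds of Theorem 10 use high-dimensional inputs and apply to bounds that hold for all SCMs. They leave room for bounds that exploit a low dimension or a particular rule for choosing centers.

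## 8. Conclusion

We have replaced the two separate error bounds of Hussain et al. (2007) by a joint bound. For the same compression scheme it gives a loss bound that is never larger, and its gap is optimal up to a factor that tends to one as the complexity term grows. For the SCM, leaving the borders out of the compression set halves the leading complexity term. The resulting rate is exact up to $O(1/m)$ without training errors, and it has the exact leading constant at constant error rates.

The upper bounds also hold between these two regimes. We have not determined the best leading constant there, in particular when $k_P$ grows as a power of $m$ while $\mathrm{er}_N$ decreases as a power of $m$.
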